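# Random Spiking Neural Networks are Adversarially Fragile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random spiking neural networks (SNNs) are stable under random input noise, and spiking is often credited with inherent adversarial robustness. We determine how many input bits an adversary must flip to change the label of a random leaky integrate-and-fire (LIF) classifier with input dimension and width $n$. For $L$ layers, $p=2^{L-1}$, and any fixed latency, leak and threshold, this number has order $(n/\log^p n)^{1/(p+1)}$. We find its limit law and the asymptotics of its mean. The exponents for one, two and three hidden layers are $1/3$, $1/5$ and $1/9$, compared with $1/2$ for ReLU networks. This answers a question of Araya, Datres and Kutyniok. One backward pass with suitably narrow surrogate derivatives attains the optimal order, while the same attack with fixed surrogates fails for all budgets up to $n^{1/2-\eta}$. Finally, for leak-free networks with a potential readout, we determine the dependence on a growing latency up to logarithms. At every fixed depth $L\ge2$, about $n^{1/4}$ time steps are necessary and sufficient to reach the ReLU scale.

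## 1 Introduction

A spiking neuron ignores any change of its input that does not move its potential across a threshold. This suggests that SNNs might resist perturbations better than artificial neural networks (ANNs), and some experiments support that view (Sharmin et al., 2020). Others find that the measured robustness depends strongly on the surrogate gradient used by the attacker (Xu et al., 2022; Özdenizci & Legenstein, 2023). A failed attack does not certify robustness, so one needs to know the actual distance to the decision boundary.

For random ANNs this distance is a basic measure of simplicity bias. De Palma et al. (2019) showed that, for infinitely wide ReLU networks on $n$ bits, the nearest input with another label lies at average Hamming distance at least $\sqrt{n/(2\pi\log n)}$. Araya et al. (2025) began the corresponding theory for SNNs. They showed that a perturbation of $O(\sqrt n)$ bits, chosen independently of the weights, rarely changes the label of a random integrate-and-fire classifier. They left open the distance to the nearest input with another label, and asked whether the effects of depth and latency in their bounds are intrinsic.

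We determine this distance, and find that both depth and latency change its exponent. A small perturbation affects few neurons, but each of them changes by a whole spike. As a result, every hidden layer takes the square root of the fraction of disagreements. Random noise remains harmless, but an adversary can select among exponentially many amplified perturbations.

**Contributions.**

- We prove a limit law, with convergence of all moments, for the distance to the nearest differently labelled input (Theorem 1). It covers the spike-count classifier of Araya et al. at every fixed depth, latency and leak, with width equal to the input dimension.
- We give an $O(n^2)$-time targeted attack whose budget is optimal up to a constant. We also prove that it loses a polynomial factor if its surrogate derivatives are kept fixed (Theorem 2).
- For the potential readout, we determine the trade-off between latency and robustness without leak (Theorem 3). With leak and one hidden layer, we show that no latency restores the ReLU scale (Proposition 1).

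### 1.1 Related works

**Adversarial examples in random networks.** De Palma et al. (2019) compute the expected number of differently labelled points at each distance in the Gaussian-process limit. Their argument needs a kernel with a finite derivative at the diagonal, which fails for spiking neurons. Daniely & Schacham (2020), Bubeck et al. (2021), Bartlett et al. (2021) and Montanari & Wu (2022) analyse gradient attacks for continuous activations, where local linearity sets the scale. Our proof of Theorem 2 uses Gaussian conditioning, as Montanari and Wu do.

**Discontinuous activations.** The square-root law for a fixed pair of inputs to a sign network appears in Jonasson et al. (2023). Di Lillo et al. (2025) obtain the corresponding fractal geometry at infinite width and fixed input dimension. Blumenfeld et al. (2019) relate quantization to depth in mean-field theory. These works do not determine the adversarial distance. Our uniform estimate for the hidden layers is in the spirit of random hyperplane tessellations (Plan & Vershynin, 2014). The Gaussian maximum we compute has the value familiar from the random energy model (Derrida, 1981).

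**Robustness of SNNs.** Ding et al. (2024) and Moser & Lunglmayr (2023) give deterministic perturbation bounds. Lun et al. (2025) use adaptive surrogates in attacks, and Wang et al. (2026) stress the role of neurons near the threshold. Viewing a spike count as a rounded and clipped linear function is standard in ANN-to-SNN conversion (Rueckauer et al., 2017).

### 1.2 Notation

We write $[a]=\{1,\dots,a\}$, $d_H$ for Hamming distance, $\mathbf 1$ for the all-ones vector of $\mathbb R^T$, and $\|v\|_n=\|v\|/\sqrt n$ for $v\in\mathbb R^n$. We set $\operatorname{sign}(0)=1$. Rows of matrices are treated as column vectors. An input $x\in\{-1,1\}^n$ is fixed throughout, and $B_k$ is the Hamming ball of radius $k$ around it. An event has *overwhelming* probability if it fails with probability $n^{-\omega(1)}$. Positive constants $c,C$ depend only on the parameters held fixed.

## 2 The Discrete-Time LIF Model

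We use the signed model of Araya et al. (2025), with reset by subtraction and static inputs.

**Definition 1 (neuron).** Fix a latency $T\ge1$, a leak parameter $\beta\in[0,1]$ and a threshold $\theta>0$. For currents $z\in\mathbb R^T$, set $u_0=0$, $s_0=-1$ and
$$u_t=\beta u_{t-1}+z_t-\tfrac\theta2(s_{t-1}+1),\qquad s_t=\operatorname{sign}(u_t-\theta).$$
The spike train is $\Psi(z)=(s_1,\dots,s_T)$. The leak-free case is $\beta=1$.

**Definition 2 (classifier).** Let $W_1,\dots,W_{L-1}\in\mathbb R^{n\times n}$ and $W_L\in\mathbb R^{K\times n}$, with $K\ge2$. For $y\in\{-1,1\}^n$, put
$$S_0(y)=y\mathbf 1^\top,\qquad Z_l(y)=W_lS_{l-1}(y),\qquad S_l(y)=\Psi(Z_l(y)),$$
where $\Psi$ acts on each row. The classifier is $f(y)=\Phi(Z_L(y))$, with one of the readouts
$$\Phi_{\rm count}(A)=\arg\max_{j\in[K]}\mathbf 1^\top\Psi(A_j),\qquad \Phi_{\rm pot}(A)=\arg\max_{j\in[K]}\mathbf 1^\top A_j.$$
Ties go to the smallest index.

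The count readout is the one studied by Araya et al. In the potential readout, the output neurons accumulate their currents without firing.

**Assumptions.** All weights are independent $\mathcal N(0,1/n)$ variables. The parameters $L,K,\beta,\theta$ are fixed and $n\to\infty$. The latency is also fixed, except in Theorem 3, Proposition 1 and Lemmas 4–6, whose constants do not depend on $T$.

## 3 Robustness radius of Boolean classifiers

**Definition 3 (robustness radius).** Let
$$R=\min\{d_H(x,y):f(y)\ne f(x)\},$$
with $R=n$ if $f$ is constant.

The limit law of $R$ is expressed through the discontinuities of $\Psi$.

**Cells and facets.** Unrolling Definition 1 shows that $\Psi$ is locally constant outside the finite family $\mathcal H$ of hyperplanes
$$\sum_{r\le t}\beta^{t-r}z_r=\theta\Big(1+\sum_{r<t}\beta^{t-1-r}\sigma_r\Big),\qquad t\in[T],\quad \sigma\in\{0,1\}^{t-1}.$$
None of them is parallel to $\mathbf 1$. By induction on $t$,
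$$\Psi(z)=\mathbf 1\ \text{ if }\min_t z_t\ge2\theta,\qquad \Psi(z)=-\mathbf 1\ \text{ if }\max_t z_t\le0.\tag{1}$$

The family $\mathcal H$ cuts any subspace $V\ni\mathbf 1$ into open cells. A *facet* $F$ is a relatively open face of codimension one in $V$. Let $v_F\in V$ be its unit normal, oriented so that $v_F^\top\mathbf 1>0$. Let $J_F\in\mathbb R^T$ be the jump of $\Psi$ across $F$ in the direction $v_F$.

**Two covariance recursions.** Start from $\Sigma_0=\mathbf 1\mathbf 1^\top$ and $D_0=4\cdot\mathbf 1\mathbf 1^\top$, and write $V_l=\operatorname{range}\Sigma_l$. For $Z\sim\mathcal N(0,\Sigma_{l-1})$, define
$$\Sigma_l=\mathbb E\,\Psi(Z)\Psi(Z)^\top,\qquad D_l=\sqrt{\tfrac2\pi}\sum_F\gamma_F\sqrt{v_F^\top D_{l-1}v_F}\;J_FJ_F^\top.\tag{2}$$
The sum is over the facets in $V_{l-1}$. The number $\gamma_F>0$ is the surface integral over $F$ of the density of $Z$ on $V_{l-1}$, or the value of that density if $F$ is a point. Lemma 1 shows that $\mathbf 1\in V_l$ and that $D_l$ is invertible on $V_l$.

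**Definition 4 (limiting margin).** Equip $E=(V_{L-1})^K$ with the Euclidean norm
$$\|A\|_E^2=\sum_{j\in[K]}A_j^\top D_{L-1}^{-1}A_j.$$
Call $A\in E$ *regular* if $\Phi$ is constant near $A$ in $E$. Let $Z_\infty\in E$ have independent $\mathcal N(0,\Sigma_{L-1})$ rows, and set
$$\mathcal M=\inf\{\|A-Z_\infty\|_E:\ A\text{ regular},\ \Phi(A)\ne\Phi(Z_\infty)\}.$$

The non-regular points lie in finitely many hyperplanes. By (1), every label is taken on an open subset of $E$. Hence $0<\mathcal M<\infty$ almost surely.

## 4 Adversarial robustness of SNN classifiers

Throughout, put
$$p=2^{L-1},\qquad r_n=\Big(\frac n{\log^pn}\Big)^{1/(p+1)}.$$

**Distance to the decision boundary.** Our main result identifies $R$ to leading order.

**Theorem 1.** *For all fixed $L,T\ge1$, $K\ge2$, $\beta\in[0,1]$ and $\theta>0$, and for either readout,*
$$\frac R{r_n}\ \longrightarrow\ \Lambda:=\Big[\frac12\Big(\frac{p+1}p\,\mathcal M^2\Big)^p\Big]^{1/(p+1)}$$
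*in distribution and with all moments. In particular, $\mathbb ER\sim(\mathbb E\Lambda)\,r_n$, where $0<\mathbb E\Lambda<\infty$.*

*Proof sketch.* Simultaneously for all pairs in a large Hamming ball, the last hidden layer has increment Gram matrix close to $n(d_H/n)^{1/p}D_{L-1}$. Given the hidden layers, the output currents form a Gaussian process. Two Gaussian comparisons give the same value for its maximum in every direction. The image of the Hamming ball therefore converges to a ball in $E$, and the label changes when the radius of that ball passes $\mathcal M$. The full proof is in Appendix C.1.

**Remarks.** A single hidden layer already makes $R$ polynomially smaller than $\sqrt{n/\log n}$. Leak, threshold and any fixed latency affect only $\Lambda$.

For $T=1$, $K=2$ and the potential readout, (2) becomes $D_l=\frac4\pi e^{-\theta^2/2}\sqrt{D_{l-1}}$, and $\mathcal M$ has the law of $|\mathcal N(0,1)|/\sqrt{D_{L-1}}$. With no hidden layer this gives $\mathbb ER\sim\sqrt{n/(2\pi\log n)}$, the value in De Palma et al. (2019).

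**An efficient attack.** Fix a target class $j$, a budget $k$ and *gates* $\omega_l:V_{l-1}\to\mathbb R$ for $1\le l<L$. The gates play the role of surrogate derivatives. Let $\Pi_l$ project $\mathbb R^n$ onto the orthogonal complement of the columns of $S_l(x)$. The attack has three steps.

1. Set $b_L=K^{-1/2}(e_j-\sum_{i\ne j}e_i)$.
2. For $l=L-1,\dots,0$, set $a_l=\sqrt n\,\Pi_lW_{l+1}^\top b_{l+1}$. If $l\ge1$, let $b_l$ be the unit vector in the direction of $(\omega_l(Z_{l,i}(x))\,a_{l,i})_{i\in[n]}$, or $e_1$ if that vector vanishes.
3. Obtain $y$ from $x$ by flipping the $k$ coordinates with the smallest values of $x_ia_{0,i}$.

This takes $O(n^2)$ operations. For $T=1$ it is a sparse surrogate-gradient step, apart from the projections.

For a facet $F$ in $V_{l-1}$, put
$$F^\varepsilon=\{z+uv_F:z\in F,\ |u|\le\varepsilon\},\qquad \kappa_F=\gamma_F\,(v_F^\top\mathbf 1)\,\mathbb P\big(|\mathcal N(0,v_F^\top D_{l-1}v_F)|\le1\big)>0.$$
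By Lemma 1 there are constants $c_F$, independent of $n$, with $\sum_Fc_F\kappa_FJ_F=\mathbf 1$. The *narrow gates* are
$$\omega_l=\sum_Fc_F\,\mathbb 1_{F^{\varepsilon_l}},\qquad \varepsilon_l=(k/n)^{2^{-l}}.\tag{3}$$

**Theorem 2.** *In the setting of Theorem 1, let $L\ge2$.*

*(a) For every $\delta>0$ there is $\lambda$ such that the attack with $k=\lfloor\lambda r_n\rfloor$ and narrow gates satisfies $\liminf_n\mathbb P(f(y)=j)\ge1-\delta$.*

*(b) Suppose instead that each gate is bounded, measurable, independent of $n$ and not almost everywhere zero. If $1\le k\le n^{1/2-\eta}$ for a fixed $\eta>0$, then $\mathbb P(f(y)=f(x))\to1$.*

*Proof sketch.* Conditioning on the backward pass splits the perturbation in each layer into Gaussian noise and a small drift along $b_l$. Narrow gates concentrate the drift on the roughly $n\varepsilon_l$ neurons that can change their spikes. This multiplies the signal by order $\varepsilon_l^{-1/2}$, whereas fixed gates give a bounded gain. See Appendix C.2.

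**Remarks.** An evaluation by this attack with fixed surrogates would report a radius of at least $n^{1/2-o(1)}$ at every depth. The true radius is $O_{\mathbb P}(n^{1/3})$. Formula (3) prescribes a surrogate width for each layer that closes this gap.

**Growing latency.** More time steps give finer firing rates. Define
$$r_{n,T}=\min\Big\{\Big(\frac{n\,T^{2p-2}}{\log^pn}\Big)^{1/(p+1)},\ \sqrt{\frac n{\log n}}\Big\}.$$

**Theorem 3.** *Let $\beta=1$ and $L\ge2$, and use the potential readout. For every $\delta>0$ there is $\lambda$ such that, for all large $n$ and all $4\le T\le e^{n^{1/3}}$,*
$$\mathbb P\Big(\frac{r_{n,T}}{\lambda\log^6T}\le R\le\lambda\,r_{n,T}\Big)\ge1-\delta.$$
*If $T\ge(n\log n)^{1/4}$, then $r_{n,T}=\sqrt{n/\log n}$ and the factor $\log^6T$ can be omitted.*

*Proof sketch.* If the spike counts entering a layer differ by $\psi$ in root mean square, those leaving it differ by about $\max(\psi,\sqrt\psi)$. The difficulty is that a discrepancy can arise at any of the $T$ steps. Lemma 5 shows that most discrepancies disappear quickly, so summing over time costs only logarithms. Gaussian maximal inequalities then give both bounds. See Appendix C.3.

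**Remarks.** For $T=\lceil n^\tau\rceil$, the exponent of $R$ is
$$\min\Big\{\frac{1+(2p-2)\tau}{p+1},\ \frac12\Big\}.$$
It first reaches $1/2$ at $\tau=1/4$, for every $L\ge2$. Leak can prevent this recovery altogether.

**Proposition 1.** *Let $\beta<1$ and $L=2$, and use the potential readout. For every $\delta>0$ there is $\lambda$ such that $\mathbb P\big(R\le\lambda(n\log^2n)^{1/3}\big)\ge1-\delta$ for all large $n$ and all $T\ge1$.*

The reason is that the firing rate of a leaky neuron rises almost discontinuously from zero. The proof is in Appendix C.4.

## 5 Conclusion

Random SNNs with hidden layers are stable on average, yet at fixed latency their decision boundaries are polynomially closer than those of ReLU networks. The nearby adversarial examples can be found in one backward pass. For leak-free networks with a potential readout, closing the gap costs about $n^{1/4}$ time steps.

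**Future directions.** The following cases are not covered by our results.

- Trained weights and stochastic input encodings.
- The count readout at growing latency, where saturation and ties in the output layer matter.
- Leaky networks with several hidden layers at growing latency.

## References

- E. Araya, M. Datres, G. Kutyniok. Random spiking neural networks are stable and spectrally simple. arXiv:2511.00904, 2025.
- P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611, 2021.
- Y. Blumenfeld, D. Gilboa, D. Soudry. A mean field theory of quantized deep networks: the quantization-depth trade-off. arXiv:1906.00771, 2019.
- S. Bubeck, Y. Cherapanamjeri, G. Gidel, R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. arXiv:2104.03863, 2021.
- G. De Palma, B. Kiani, S. Lloyd. Random deep neural networks are biased towards simple functions. NeurIPS, 2019.
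- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B 24, 1981.
- S. Di Lillo, D. Marinucci, M. Salvi, S. Vigogna. Fractal and regular geometry of deep neural networks. arXiv:2504.06250, 2025.
- J. Ding et al. Robust stable spiking neural networks. arXiv:2405.20694, 2024.
- J. Jonasson, J. Steif, O. Zetterqvist. Noise sensitivity and stability of deep neural networks for binary classification. arXiv:2308.09374, 2023.
- L. Lun et al. Towards effective and sparse adversarial attack on spiking neural networks via breaking invisible surrogate gradients. arXiv:2503.03272, 2025.
- A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.
- B. Moser, M. Lunglmayr. Spiking neural networks in the Alexiewicz topology. arXiv:2305.05772, 2023.
- A. Daniely, H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. arXiv:2010.14927, 2020.
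- O. Özdenizci, R. Legenstein. Adversarially robust spiking neural networks through conversion. arXiv:2311.09266, 2023.
- Y. Plan, R. Vershynin. Dimension reduction by random hyperplane tessellations. Discrete Comput. Geom. 51, 2014.
- B. Rueckauer et al. Conversion of continuous-valued deep networks to efficient event-driven networks for image classification. Front. Neurosci. 11, 2017.
- S. Sharmin et al. Inherent adversarial robustness of deep spiking neural networks. arXiv:2003.10399, 2020.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. 62, 1967.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- S. Wang et al. Robust spiking neural networks against adversarial attacks. arXiv:2602.20548, 2026.
- N. Xu et al. Attacking the spike. arXiv:2209.03358, 2022.

## A Known Results in Probability

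We use the Chernoff and Bernstein inequalities and the following standard facts. See Vershynin (2018) for background and Šidák (1967) for (G5). Let $(X_i)_{i\le N}$ and $(X_i')_{i\le N}$ be centred Gaussian vectors, with $\operatorname{Var}X_i\le\sigma^2$.

- **(G1)** $\mathbb E\max X_i\le\sigma\sqrt{2\log N}$, and $(\mathbb E\max|X_i|^q)^{1/q}\le C\sigma\sqrt{q\log 2N}$ for $q\ge1$. For independent standard normals, the expected maximum is asymptotic to $\sqrt{2\log N}$. The sum of the $k$ largest is $(1+o_{\mathbb P}(1))k\sqrt{2\log(N/k)}$ if $k\to\infty$ and $k/N\to0$.
- **(G2) Concentration.** $\mathbb P(|\max X_i-\mathbb E\max X_i|>u)\le2e^{-u^2/(2\sigma^2)}$.
- **(G3) Sudakov–Fernique.** If $\mathbb E(X_i-X_j)^2\le\mathbb E(X_i'-X_j')^2$ for all $i,j$, then $\mathbb E\max X_i\le\mathbb E\max X_i'$.
- **(G4) Sudakov.** If $\mathbb E(X_i-X_j)^2\ge a^2$ for all $i\ne j$, then $\mathbb E\max X_i\ge ca\sqrt{\log N}$.
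- **(G5) Šidák.** $\mathbb P(|X_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|X_i|\le t_i)$.

## B Technical Lemmas

### B.1 Fixed latency

**Lemma 1.** *For every $l\ge0$, we have $\mathbf 1\in V_l$ and $\operatorname{range}D_l=V_l$. For $l\ge1$, the jumps $J_F$ across the facets in $V_{l-1}$ span $V_l$.*

*Proof.* The case $l=0$ is clear. Assume the claim for $l-1$. Every cell in $V_{l-1}$ has positive Gaussian measure, so $V_l$ is spanned by the values of $\Psi$ on the cells. By (1), these values include $\pm\mathbf 1$.

Any two cells are joined by a chain of cells sharing facets. The span of the jumps therefore contains all differences of values. It contains $2\cdot\mathbf 1$, hence every value, and so equals $V_l$. Finally, all coefficients in the formula for $D_l$ are positive. ∎

**Lemma 2 (threshold crossings).** *Let $\varepsilon\to0$. Let $(Z,H)$ be centred and jointly Gaussian on $V_{l-1}^2$, with covariance tending to $\operatorname{diag}(\Sigma_{l-1},D_{l-1})$. Put $Y=Z+\varepsilon H$.*

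*(i) $\mathbb E\Psi(Z)\Psi(Z)^\top\to\Sigma_l$, and $\varepsilon^{-1}\mathbb E(\Psi(Y)-\Psi(Z))(\Psi(Y)-\Psi(Z))^\top\to D_l$.*

*(ii) Let $\omega=\sum_Fc_F\mathbb 1_{F^\varepsilon}$ with $c_F$ as in (3). Let $g\sim\mathcal N(0,1)$ be independent of $(Z,H)$, and let $0<\alpha=o(\varepsilon)$. Then*
$$\varepsilon^{-1}\mathbb E\,\omega(Z)^2\to q_l:=2\sum_Fc_F^2\gamma_F>0,\qquad \alpha^{-1}\mathbb E\big[g\big(\Psi(Y+\alpha\omega(Z)g\mathbf 1)-\Psi(Y)\big)\big]\to\mathbf 1.$$

*Proof.* The densities of $(Z,H)$ and $(Y,H)$ converge locally uniformly to the limiting product density. They are bounded by $Ce^{-c(\|z\|^2+\|h\|^2)}$, which justifies dominated convergence below and gives the first limit.

Under the measure $e^{-c\|z\|^2}dz$, the points within distance $\rho$ of two distinct hyperplanes of the arrangement in $V_{l-1}$ have mass $O(\rho^2)$. Thus multiple crossings contribute $O(\varepsilon^2)$ in (i) and $O(\alpha^2)$ to the last expectation in (ii).

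(i) The segment $[z,z+\varepsilon h]$ meets $F$ when $z=z_0-u\varepsilon h$ with $z_0\in F$ and $u\in[0,1]$. This parametrization has Jacobian $\varepsilon|v_F^\top h|$. The crossing probability, divided by $\varepsilon$, therefore tends to $\gamma_F\sqrt{2/\pi}\sqrt{v_F^\top D_{l-1}v_F}$. A single crossing changes $\Psi$ by $\pm J_F$, which gives (2).

(ii) We have $\mathbb P(Z\in F^\varepsilon)=(2\gamma_F+o(1))\varepsilon$, and the overlaps of these sets have probability $O(\varepsilon^2)$. This gives $q_l$.

For the last limit, it suffices to consider $Y$ within $C\alpha|g|$ of exactly one hyperplane. Write $Y=z_0+\alpha uv_F$ with $z_0\in F$ and $|u|\le C|g|$. The Jacobian is $\alpha$, and the change in $\Psi$ is
$$J_F\big(\mathbb 1\{u+\omega(Z)g\,v_F^\top\mathbf 1>0\}-\mathbb 1\{u>0\}\big).$$
Fix $z_0,u,g$ and $H=h$ with $|v_F^\top h|\ne1$. Since $Z=z_0+\alpha uv_F-\varepsilon h$ and $\alpha=o(\varepsilon)$, we have $\omega(Z)=c_F\mathbb 1\{|v_F^\top h|<1\}$ for all small $\varepsilon$. Multiply by $g$, then integrate over $u$ and afterwards over $g,h,z_0$. The limit is $\sum_Fc_F\kappa_FJ_F=\mathbf 1$. ∎

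**Lemma 3 (hidden layers on a Hamming ball).** *Fix $\eta>0$ and $0\le l<L$. With overwhelming probability, the following holds for all distinct $y,y'\in B_{n^{1/2-\eta}}$. The rows of $S_l(y)$ lie in $V_l$, and*
$$\tfrac1nS_l(y)^\top S_l(y)=\Sigma_l+o(1),\qquad \tfrac1n\Delta_l^\top\Delta_l=\nu^{2^{-l}}(D_l+o(1)),$$
*where $\Delta_l=S_l(y')-S_l(y)$ and $\nu=d_H(y,y')/n$. The errors are bounded by a deterministic null sequence. For $l=0$, the identities are exact on the whole cube.*

*Proof.* The case $l=0$ is immediate. Condition on the first $l-1$ layers and assume the claim for layer $l-1$. Put $\varepsilon=\nu^{2^{-l}}$, so that $n^{-1/2}\le\varepsilon=o(1)$.

The row pairs of $Z_l(y)$ and $H=\varepsilon^{-1}W_l\Delta_{l-1}$ are i.i.d. Gaussian on $V_{l-1}^2$. Their marginal covariances tend to $\Sigma_{l-1}$ and $D_{l-1}$. The matrix $\Delta_{l-1}$ has $O(n\varepsilon^2)$ nonzero entries, so the cross-covariance $(n\varepsilon)^{-1}S_{l-1}(y)^\top\Delta_{l-1}$ is $O(\varepsilon)$. The rows of $Z_l(y)$ almost surely lie in cells, and hence those of $S_l(y)$ lie in $V_l$.

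Lemma 2(i) gives the claimed asymptotics for the conditional means. They are uniform over pairs because that lemma applies along every sequence.

Each entry of $\Delta_l^\top\Delta_l$ is a sum of $n$ independent bounded variables with second moments $O(\varepsilon)$. By Bernstein's inequality, a deviation of $n\varepsilon/\log n$ has probability at most $2\exp(-c\sqrt n/\log^2n)$. The same bound holds for a deviation of $n/\log n$ in an entry of $S_l(y)^\top S_l(y)$. There are at most $\exp(Cn^{1/2-\eta}\log n)$ pairs, so a union bound completes the induction. ∎

### B.2 Growing latency

In this subsection $\beta=1$. Let $U_t=\theta^{-1}(z_1+\dots+z_t)$, let $N_t(U)$ be the number of spikes up to time $t$, and set $U_0=N_0=0$. The neuron fires at time $t$ exactly when $U_t-N_{t-1}\ge1$.

**Lemma 4.** *We have $|N_t(U)-N_t(U')|\le\lceil\|U-U'\|_\infty\rceil$ and*
$$\min_{0\le s\le t}(\lfloor U_s\rfloor+t-s)\le N_t(U)\le\max_{0\le s\le t}\lfloor U_s\rfloor.\tag{4}$$
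*Suppose $U_s=sg+\xi_s$. Let $\bar g$ be the point of $[0,1]$ nearest to $g$, and let $\rho=\operatorname{dist}(g,\{0,1\})$. Then*
$$|N_t-t\bar g|\le1+\max_{0\le s\le t}\big(|\xi_s|-\rho\min(s,t-s)\big).\tag{5}$$

*Proof.* The count $N_t$ is the median of $N_{t-1}$, $\lfloor U_t\rfloor$ and $N_{t-1}+1$. The first two claims follow by induction. For (5), combine (4) with $0\le N_t\le t$ in three cases.

- If $0\le g\le1$, then $-1+\min_s(\xi_s+(t-s)(1-g))\le N_t-tg\le\max_s(\xi_s-(t-s)g)$.
- If $g<0$, then $0\le N_t\le\max_s(\xi_s-s|g|)$.
- If $g>1$, then $0\ge N_t-t\ge-1+\min_s(\xi_s+s(g-1))$. ∎

The next lemma is deterministic. After averaging over a constant current, the spike count is Lipschitz with a constant that is only logarithmic in time.

**Lemma 5.** *Let $A\ge1$ and $\xi,\xi'\in[-A,A]^t$. Write $N_t(g;\xi)$ for the count when $U_s=sg+\xi_s$. Then, with $C$ absolute,*
$$\int_{\mathbb R}|N_t(g;\xi)-N_t(g;\xi')|\,dg\le CA\log(2t)\,\|\xi-\xi'\|_\infty.$$

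*Proof.* We change one coordinate at a time, in small increments. It suffices to treat $\xi'=\xi+be_s$ with $0<b\le1/(4t)$, and to bound the integral by
$$CAb\Big(\frac1s+\frac1{m+1}\Big),\qquad m=t-s.\tag{6}$$

*Step 1: witnesses.* The two runs can separate only at time $s$. Separation requires $g\in I_j:=\{g:sg+\xi_s\in[j-b,j)\}$ with $j=N_{s-1}+1\in[s]$. These intervals are disjoint and have length $b/s$. After separation, the counts differ by one until they merge permanently.

Put $P_u(g)=ug+\xi_u-N_{u-1}(g;\xi)$. Separated runs merge at time $u$ exactly when $P_u(g)\in[1,2)$. Therefore, if the counts differ at time $t$,
$$P_s(g)\in[1-b,1),\qquad P_u(g)\notin[1,2)\quad(s<u\le t).\tag{7}$$
Choose one such $g$, called a witness, from every $I_j$ that contains one. To prove (6), we show that there are at most $CA(1+s/(m+1))$ witnesses.

This is trivial for $m\le1$, so let $m\ge2$. Distinct witnesses are at least $1/(2s)$ apart, and at most $2A+2$ of them lie outside $[0,1]$.

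*Step 2: witnesses have separated potentials.* Take witnesses $g<g'$, and put $h=g'-g$ and $\Gamma_u=P_u(g')-P_u(g)$. Let $\sigma_u,\sigma_u'\in\{0,1\}$ be the spike indicators of the runs $(g;\xi)$ and $(g';\xi)$. Then
$$\Gamma_{u+1}=\Gamma_u+h-(\sigma'_u-\sigma_u).$$
By (7), $\Gamma_{s+1}\ge h-b>0$. If $u>s$ and $\sigma_u'-\sigma_u=1$, then (7) gives $P_u(g')\ge2$ and $P_u(g)<1$, so $\Gamma_u>1$. It follows that $\Gamma_u>0$ for all $s<u\le t$.

Suppose that $1/m\le h\le1/2$, and let $q=\lfloor1/(2h)\rfloor$. Then $1\le q\le m/2$ and $qh\in[1/4,1/2]$. Since $\Gamma_{u+q}-\Gamma_u\in qh+\mathbb Z$, positivity gives $\Gamma_u+\Gamma_{u+q}\ge1/4$. Summing over $s<u\le t-q$ yields
$$\frac1m\sum_{u=s+1}^t\Gamma_u\ge\frac1{16}.\tag{8}$$

*Step 3: counting.* Choose a maximal $1/m$-separated family of witnesses in $[0,1]$, and let $M$ be its size. At most one gap between consecutive members exceeds $1/2$. For $g\in[0,1]$, (5) gives $|P_u(g)|\le2A+2$. The positive differences $\Gamma_u$ of consecutive members telescope, so (8) gives $(M-2)/16\le4A+4$.

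Every witness in $[0,1]$ is within $1/m$ of the family. There are therefore at most $M(1+4s/m)$ of them, as required. ∎

**Lemma 6 (propagation of spike counts).** *Let $4\le T\le e^{n^{1/3}}$ and $1\le k\le\sqrt n$. Put*
$$\ell=\log T,\qquad\psi_0=T\sqrt{k/n},\qquad\psi_l=\max\big(\psi_0,\psi_0^{2^{-l}}\big).$$
*Let $\bar S_{l,t}(y)$ be the sum of the first $t$ columns of $S_l(y)$. With overwhelming probability, uniformly in $T$ and $k$, the following hold for all $l<L$, $t\le T$ and $y,y'\in B_k$.*

*(a) At least $cn$ rows of $S_l(y)$ are constant in time and agree with the same rows of $S_l(y')$.*

*(b) $\|\bar S_{l,t}(y)-\frac tT\bar S_{l,T}(y)\|_n\le C$.*

*(c) $\|\bar S_{l,t}(y)-\bar S_{l,t}(y')\|_n\le C\min(1+\psi_0,\ \ell^3\psi_l)$.*

*(d) If $d_H(y,y')\ge k$, then $\|\bar S_{l,T}(y)-\bar S_{l,T}(y')\|_n\ge c\psi_l$.*

*Proof.* The case $l=0$ follows from $\bar S_{0,t}(y)=ty$. Condition on the first $l-1$ layers, assume the claims there, and fix $y,y',t$. We show that each claim fails at layer $l$ with probability at most $Ce^{-c\sqrt{nk}}$. This suffices, since $\log(T|B_k|^2)=o(\sqrt{nk})$.

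Consider one neuron, with weights $w$. Define
$$U_s=\theta^{-1}w^\top\bar S_{l-1,s}(y),\qquad g=U_T/T,\qquad\xi_s=U_s-sg.$$
Use primes for the input $y'$, and put $d_s=U_s'-U_s$. The neuron's entry in $\bar S_{l,t}(y)$ is $2N_t-t$. By (b), the variables $\xi_s,\xi_s'$ have bounded variance.

Let $\mathcal G$ be generated by the weights outside the rows given by (a). Those rows contribute the same term $sG$ to $U_s$ and $U_s'$, where $G$ is a centred Gaussian, independent of $\mathcal G$, with variance in $[c,C]$. Hence $g=G+\tilde g$, and the variables $\tilde g$, $g'-g$, $\xi$, $\xi'$, $d$ are $\mathcal G$-measurable. Both $\tilde g$ and $g'-g$ have bounded variance.

*Proof of (a).* For a large constant $M$, Chebyshev's inequality gives probability at least $1/2$ to the event that $|\tilde g|,|g'-g|\le M$ and $|\xi_s|,|\xi_s'|\le Ms$ for all $s$. If also $G\le-3M$, the neuron is silent on both inputs. This has probability at least $c$. Apply Chernoff's bound to the $n$ independent neurons.

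*Proof of (b).* Put $e_t=N_t-t\bar g$. The density of $g$ is bounded, so (5) gives, for $u>0$ and $0<a\le1$,
$$\mathbb P(|e_t|>1+u)\le Ca+C\sum_{i\ge0}e^{-c(u+ai)^2}\le Ca+Ca^{-1}e^{-cu^2}.$$
Taking $a=e^{-cu^2/2}$ shows that $e_t$ is sub-Gaussian, uniformly in $t$. The entries of the vector in (b) are independent copies of $2(e_t-\frac tTe_T)$. Apply Bernstein's inequality to their squares.

*Proof of (c).* We have $|N_t-N_t'|\le|d_T|+|e_t|+|e_t'|$, which has sub-Gaussian norm at most $C(1+\psi_0)$. Bernstein's inequality gives the first bound. This implies the second if $\psi_0\ge1$.

Suppose $\psi_0<1$. Put $\chi=\ell^3\psi_{l-1}$ and $A=1+\|\xi\|_\infty+\|d\|_\infty$. The induction hypothesis gives $\operatorname{Var}d_s\le C\min(1,\chi^2)$. Given $\mathcal G$, the variable $g$ has bounded density and $U'_s=sg+\xi_s+d_s$. Lemmas 4 and 5 give
$$|N_t-N_t'|\le A,\qquad\mathbb E\big[|N_t-N_t'|\,\big|\,\mathcal G\big]\le C\ell A\|d\|_\infty.$$
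By Cauchy–Schwarz and (G1), for every integer $q\ge1$,
$$\mathbb E|N_t-N_t'|^{2q}\le C\ell\,\mathbb E\big[A^{2q}\|d\|_\infty\big]\le C\ell^{3/2}\chi\;q!\,(C_1\ell)^q.$$
Thus $\mathbb E\exp\big((N_t-N_t')^2/(2C_1\ell)\big)\le1+C\ell^{3/2}\chi$. By independence and Markov's inequality, the average of $(N_t-N_t')^2$ over the layer is at most $C\ell^{5/2}\chi\le C\ell^6\psi_l^2$, except with probability $e^{-n\chi}\le e^{-\sqrt{nk}}$.

*Proof of (d).* Consider the $\mathcal G$-measurable event
$$|\tilde g|\le1,\qquad|g'-g|\le\tfrac18,\qquad|\xi_s|,|\xi_s'|\le\tfrac14(T-s)\quad(s<T).$$
By (G5), its probability is at least a positive constant, because $\prod_{i\ge1}\mathbb P(|\mathcal N(0,C)|\le i/4)>0$. Since $\operatorname{Var}d_T\ge c\psi_{l-1}^2$, we can also require $|d_T|\ge c'\psi_{l-1}$, for a small $c'>0$, and lose at most half of this probability.

On this event, suppose $g\in[3/8,5/8]$. Then $0\le U_T-U_s\le T-s$ for all $s$, and likewise for $U'$. By (4),
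$$N_T=\lfloor U_T\rfloor,\qquad N_T'=\lfloor U_T+d_T\rfloor.$$
Given $\mathcal G$, the density of $U_T$ is at least $c/T$ on $[3T/8,5T/8]$. This interval has length at least one, so the two counts differ with conditional probability at least $c\min(1,|d_T|)$. When they differ, they do so by at least $\max(1,|d_T|/2)$.

By Chernoff's bound, at least $cn\min(1,\psi_{l-1})$ neurons have counts differing by at least $c\max(1,\psi_{l-1})$, except with probability $e^{-c\sqrt{nk}}$. The squared norm in (d) is then at least $c\max(\psi_{l-1},\psi_{l-1}^2)=c\psi_l^2$. ∎

## C Proofs of the main results

Choose $k$ disjoint blocks of $\lfloor n/k\rfloor$ input coordinates. Let $\mathcal P_k\subset B_k$ consist of the inputs obtained by flipping exactly one coordinate in each block. Two such inputs that differ in $i$ blocks are at Hamming distance $2i$.

### C.1 Proof of Theorem 1

Condition on the hidden layers, on the event of Lemma 3 with $\eta=1/10$. Let $k=n^{1/(p+1)+o(1)}$. The lemma covers $B_k$ if $L\ge2$, and the whole cube if $L=1$. Put
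$$X(y)=Z_L(y)-Z_L(x)\in E,\qquad v=(2k/n)^{1/p},\qquad\tau_k=\sqrt{vk\log(n/k)}.$$

*Step 1: the maximum in one direction.* For a unit vector $e\in E$, the Gaussian process $X_e(y)=\langle e,X(y)\rangle_E$ satisfies, uniformly on $B_k$,
$$\mathbb E(X_e(y)-X_e(y'))^2=(1+o(1))\,(d_H(y,y')/n)^{1/p}.\tag{9}$$
This is at most $(1+o(1))v$. Compare $X_e$ with independent $\mathcal N(0,v/2)$ variables, using (G3), (G1) and $|B_k|\le(\mathrm en/k)^k$. We obtain
$$\mathbb E\max_{B_k}X_e\le(1+o(1))\tau_k.$$

For the reverse bound, attach independent standard normals $g_1,\dots,g_n$ to the input coordinates. On $\mathcal P_k$, define
$$X'(y)=\sqrt{\frac v{2k}}\sum_{i:\,y_i\ne x_i}g_i.$$
For inputs differing in $i$ blocks, its increment variance is $vi/k\le v(i/k)^{1/p}$. By (9), (G3) and (G1),
$$\mathbb E\max_{B_k}X_e\ge(1-o(1))\sqrt{\frac v{2k}}\;k\sqrt{2\log(n/k)}=(1-o(1))\tau_k.$$
Each $X_e(y)$ has variance at most $2v=o(\tau_k^2/k)$. By (G2), for each fixed $\delta>0$, the maximum lies in $[(1-\delta)\tau_k,(1+\delta)\tau_k]$ with overwhelming probability.

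*Step 2: the image of the Hamming ball.* Apply Step 1 to a sufficiently fine finite net of directions. With overwhelming probability, $\|X(y)\|_E\le(1+\delta)\tau_k$ on $B_k$, and for every unit $e$ some $y\in B_k$ has $X_e(y)\ge(1-\delta)\tau_k$. For $\delta<1$, this $y$ satisfies
$$\|X(y)-\tau_ke\|_E^2\le\big((1+\delta)^2-2(1-\delta)+1\big)\tau_k^2\le5\delta\tau_k^2.$$
So the image approximates the entire sphere of radius $\tau_k$.

Apply this also to the radii $\lfloor uk\rfloor$, with $u$ in a fine finite grid of $(0,1]$, and note that $\tau_{\lfloor uk\rfloor}/\tau_k\to u^{(p+1)/(2p)}$. For every fixed $\delta>0$, with overwhelming probability,
$$\tau_k^{-1}X(B_k)\text{ is within Hausdorff distance }\delta\text{ of the unit ball of }E.\tag{10}$$

*Step 3: convergence in distribution.* Fix $\lambda>0$ and take $k=\lfloor\lambda r_n\rfloor$. Since $\log(n/k)\sim\frac p{p+1}\log n$,
$$\tau_k^2\to\tau^2:=\frac p{p+1}\,(2\lambda^{p+1})^{1/p}.$$
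By Lemma 3 and (10), the pair $(Z_L(x),X(B_k))$ converges in law to $Z_\infty$ together with the deterministic ball of radius $\tau$. On the event of Lemma 3, every $Z_L(y)$ with $y\in B_k$ has a density on $E$, so all these points are almost surely regular. By Skorokhod representation, we may assume that the convergence is almost sure. Then $f(x)=\Phi(Z_\infty)$ eventually.

If $\mathcal M<\tau$, an open set carrying another label meets the ball of radius $\tau$ around $Z_\infty$. It eventually contains some $Z_L(y)$ with $y\in B_k$. If $\mathcal M>\tau$, then eventually no regular point with another label belongs to $Z_L(B_k)$. Hence
$$\mathbb P(\mathcal M<\tau)\le\liminf_n\mathbb P(R\le\lambda r_n)\le\limsup_n\mathbb P(R\le\lambda r_n)\le\mathbb P(\mathcal M\le\tau).$$
The outer terms equal $\mathbb P(\Lambda<\lambda)$ and $\mathbb P(\Lambda\le\lambda)$. This proves convergence in distribution.

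*Step 4: moments.* Statement (10) holds along every admissible sequence $k$, hence uniformly for $k=\lfloor\lambda r_n\rfloor$ with $1\le\lambda\le\log^2n$. In this range $\tau_k^2\ge c\lambda$.

Since $\mathbf 1\in V_{L-1}$, (10) provides, for every class $j$, an input $y\in B_k$ such that $X(y)$ has all entries at least $c_1\tau_k$ in row $j$ and at most $-c_1\tau_k$ in the other rows. Suppose that $\lambda$ exceeds a large constant and all entries of $Z_L(x)$ have modulus at most $c_1\tau_k/2$. Then (1) gives $f(y)=j$ for either readout.

The entries of $Z_L(x)$ are standard normal. Therefore
$$\mathbb P(R>\lambda r_n)\le Ce^{-c\lambda}+n^{-\omega(1)}\qquad(1\le\lambda\le\log^2n).$$
Together with $R\le n$, this bounds every moment of $R/r_n$ uniformly in $n$. Uniform integrability gives convergence of all moments. ∎

### C.2 Proof of Theorem 2

*Step 1: a representation of the weights.* Take mutually independent copies $W_l',W_l''$ of the weight matrices and vectors $g_0,\dots,g_{L-1}\sim\mathcal N(0,I_n)$. Compute $Z_l=Z_l(x)$, $S_l(x)$ and $\Pi_l$ using $W''$. Put $a_l=\Pi_lg_l$, define $b_l$ as in the attack, and set
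$$\widetilde W_l=n^{-1/2}b_lg_{l-1}^\top+(I-b_lb_l^\top)W_l',\qquad W_l=W_l''(I-\Pi_{l-1})+\widetilde W_l\Pi_{l-1}.$$

Given $W''$, reveal $\widetilde W_L,\dots,\widetilde W_1$ in this order. At step $l$, the unit vector $b_l$ is determined by the variables already used, while $g_{l-1}$ and $W_l'$ are fresh. Thus the $\widetilde W_l$ have independent $\mathcal N(0,1/n)$ entries and are independent of $W''$.

Next, $\Pi_{l-1}$ depends only on $W_1'',\dots,W_{l-1}''$. Revealing the layers in increasing order shows that $(W_l)$ has the required joint law. By construction, its forward pass on $x$ produces $Z_l$, and its backward pass produces $a_l$ and $b_l$.

Let $\mathcal F_l$ be generated by $W_i',W_i'',g_i$ for $i\le l$. The attack's output $y$ is $\mathcal F_0$-measurable. For $l<L$, the matrices $W_1,\dots,W_l$ are $\mathcal F_l$-measurable, and so are
$$\Delta_l=S_l(y)-S_l(x),\qquad m_l=n^{-1/2}\Delta_l^\top a_l\in\mathbb R^T.$$

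*Step 2: one layer.* Use $\varepsilon_l=(k/n)^{2^{-l}}$ in both parts of the theorem. Define
$$Y_l=Z_l+\big(W_l''(I-\Pi_{l-1})+W_l'\Pi_{l-1}\big)\Delta_{l-1},\qquad\zeta_l=(W_l'\Pi_{l-1}\Delta_{l-1})^\top b_l.$$
Substitution gives the exact identity
$$Z_l(y)=Y_l+b_l(m_{l-1}-\zeta_l)^\top.\tag{11}$$

Lemma 3 is uniform over the Hamming ball, so it applies to the weight-dependent input $y$. We work on its event for layer $l-1$, which belongs to $\mathcal F_{l-1}$.

Given $\mathcal F_{l-1}$, the matrix $W_l''(I-\Pi_{l-1})+W_l'\Pi_{l-1}$ has independent $\mathcal N(0,1/n)$ entries and maps $S_{l-1}(x)$ to $Z_l$. As in the proof of Lemma 3, the pairs $(Z_{l,i},Y_{l,i})$ are i.i.d. and satisfy the hypotheses of Lemma 2 with $\varepsilon=\varepsilon_l$. Also $\zeta_l=O_{\mathbb P}(\varepsilon_l)$, since $W_l'$ is independent of $(b_l,\Pi_{l-1},\Delta_{l-1})$.

Now let $l<L$. The pairs above are independent of $g_l$. Each coordinate of $g_l-a_l$ is the inner product of a row of $S_l(x)$ with one common Gaussian vector, whose covariance is the pseudoinverse of $S_l(x)^\top S_l(x)$. By Lemma 3,
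$$\max_i|a_{l,i}-g_{l,i}|=O_{\mathbb P}(n^{-1/2}).\tag{12}$$
This also holds for $l=0$.

By Lemma 2(i), $\Psi(Y_l)-\Psi(Z_l)$ has $O_{\mathbb P}(n\varepsilon_l)$ nonzero rows. Both this matrix and $\Pi_l$ are determined by variables independent of $g_l$. Its transpose applied to $a_l$ is therefore $O_{\mathbb P}(\sqrt{n\varepsilon_l})$. Dropping the layer index on rows and coordinates, we obtain
$$m_l=n^{-1/2}\sum_ia_i\big(\Psi(Z_i(y))-\Psi(Y_i)\big)+O_{\mathbb P}(\varepsilon_{l+1}).\tag{13}$$

Write $\omega_i=\omega_l(Z_i)$. For narrow gates and deterministic $\alpha\ge0$, $\rho>0$, we have
$$\mathbb E\Big[\sum_i(1+|g_i|)\,\mathbb 1\big\{\operatorname{dist}\big(Y_i+\alpha\omega_ig_i\mathbf 1,\textstyle\bigcup\mathcal H\big)\le\rho(1+|g_i|)\big\}\,\Big|\,\mathcal F_{l-1}\Big]\le Cn\rho.\tag{14}$$
Indeed, $\omega_i$ takes a bounded number of values. We sum over them, using that $Y_i$ is independent of $g_i$ and that its component normal to each hyperplane has bounded density. For $\alpha=0$, (14) holds for any gates.

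*Step 3: narrow gates.* Let $k=\lfloor\lambda r_n\rfloor$ and $h=k\log(n/k)$. We claim that
$$m_l=\varepsilon_{l+1}\sqrt h\,\big(\mu_l\mathbf 1+o_{\mathbb P}(1)\big),\qquad\mu_0=\sqrt8,\qquad\mu_l=\mu_{l-1}/\sqrt{q_l}.\tag{15}$$
The vector $m_0$ equals $2n^{-1/2}\mathbf 1$ times the sum of the $k$ largest values of $-x_ia_{0,i}$. So the case $l=0$ follows from (G1) and (12).

Assume (15) for $l-1$. Lemma 2(ii), Chebyshev's inequality and (12) give $\sum_i\omega_i^2a_i^2=(q_l+o_{\mathbb P}(1))n\varepsilon_l$. Put $\alpha=\mu_l\sqrt{h\varepsilon_l/n}$. Then $n\alpha\to\infty$. Moreover $\alpha=o(\varepsilon_l)$, because $h=o(\sqrt{nk})$ and $n\varepsilon_l\ge\sqrt{nk}$.

By (11) and (12), uniformly in $i$,
$$\big\|Z_i(y)-Y_i-\alpha\omega_ig_i\mathbf 1\big\|\le o_{\mathbb P}(\alpha)\,(1+|g_i|).$$
Apply (14) with $\rho$ an arbitrarily small multiple of $\alpha$. It shows that replacing $Z_i(y)$ by $Y_i+\alpha\omega_ig_i\mathbf 1$ changes the sum in (13) by $o_{\mathbb P}(n\alpha)$. The new sum has $O_{\mathbb P}(n\alpha)$ nonzero terms. By (12), replacing $a_i$ by $g_i$ also costs $o_{\mathbb P}(n\alpha)$.

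We are left with
$$\sum_ig_i\big(\Psi(Y_i+\alpha\omega_ig_i\mathbf 1)-\Psi(Y_i)\big).$$
Given $\mathcal F_{l-1}$, its terms are i.i.d. By Lemma 2(ii), its mean is $n\alpha(\mathbf 1+o(1))$. Its variance is $O(n\alpha)$, because a term vanishes unless $Y_i$ is within $C\alpha|g_i|$ of a hyperplane. Since $\sqrt n\,\alpha=\mu_l\varepsilon_{l+1}\sqrt h$ and $h\to\infty$, (13) proves (15).

Finally, $\varepsilon_L^2h\to\frac p{p+1}\lambda^{1+1/p}$. Identity (11) at $l=L$ gives
$$Z_L(y)=Z_L(x)+\mu_{L-1}\sqrt{\tfrac p{p+1}\lambda^{1+1/p}}\;b_L\mathbf 1^\top+o_{\mathbb P}(1).$$
The constant $\mu_{L-1}>0$ does not depend on $\lambda$. For large $\lambda$ and then large $n$, with probability at least $1-\delta$, all entries in row $j$ exceed $2\theta$ and all other entries are negative. By (1), $f(y)=j$. This proves (a).

*Step 4: fixed gates.* Now $m_0=O_{\mathbb P}(k\sqrt{\log n/n})=o_{\mathbb P}(1)$. In each hidden layer, the conditional law of $Z_i$ converges in total variation to $\mathcal N(0,\Sigma_{l-1})$. Hence $\sum_i\omega_i^2a_i^2\ge cn$ with probability tending to one.

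If $m_{l-1}=o_{\mathbb P}(1)$, then (11) gives $\|Z_i(y)-Y_i\|\le o_{\mathbb P}(n^{-1/2})(1+|g_i|)$ uniformly in $i$. Equations (13) and (14), with $\alpha=0$, then give $m_l=o_{\mathbb P}(1)$.

By induction and (11), $Z_L(y)-Z_L(x)\to0$ in probability. Both points lie in $E$ with probability tending to one, and $Z_L(x)$ converges in law to an almost surely regular point. This proves (b). ∎

### C.3 Proof of Theorem 3

For $1\le k\le\sqrt n$, condition on the hidden layers, on the event of Lemma 6. Let $w_j$ be row $j$ of $W_L$. The label maximizes the scores
$$G_j(y)=T^{-1}w_j^\top\bar S_{L-1,T}(y).$$
These are independent Gaussian processes with variances at most one. Put $Q=T^{-1}\psi_{L-1}\sqrt{k\log n}$. If $r'$ and $r''$ are the first and second terms in the definition of $r_{n,T}$, then
$$Q^2=\max\big\{(k/r')^{1+1/p},\ (k/r'')^2\big\}.\tag{16}$$

*Upper bound.* Write $m=\lfloor n/k\rfloor$. At most $2^km^{k/2}$ points of $\mathcal P_k$ differ from a given one in fewer than $k/2$ blocks. Greedy selection gives a set $\mathcal C\subset\mathcal P_k$ with pairwise distances at least $k$ and
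$$|\mathcal C|\ge(\sqrt m/2)^k\ge e^{ck\log n}.$$
By Lemma 6(d) and (G4), $\mathbb E\max_{\mathcal C}(G_j-G_i)\ge cQ$ for all $i\ne j$. By (G2), all these maxima are positive except with probability $Ce^{-cQ^2}$. In that case no label is chosen at every point of $\mathcal C$, so $R\le k$.

For $k=\lfloor\lambda r_{n,T}\rfloor$ and $\lambda$ large, (16) gives $Q^2\ge\lambda/2$. This proves the upper bound.

*Lower bound.* By Lemma 6(a), the independent scores $G_j(x)$ have variances at least $c$. Their pairwise gaps therefore exceed $\rho$ with probability at least $1-C\rho$. By Lemma 6(c) and (G1),
$$\mathbb E\max_{j,\ y\in B_k}|G_j(y)-G_j(x)|\le C\min\Big\{\ell^3Q,\ \Big(\frac1T+\sqrt{\frac kn}\Big)\sqrt{k\log n}\Big\}.\tag{17}$$

Take $k=\lfloor r_{n,T}/(\lambda\ell^6)\rfloor$; there is nothing to prove if $k=0$. By (16), the first term in the minimum is at most $\lambda^{-1/2}$.

If $T\ge(n\log n)^{1/4}$, then $r'\ge r''$, and we instead take $k=\lfloor r''/\lambda\rfloor$. The second term in the minimum is then at most $\lambda^{-1/2}+\lambda^{-1}$.

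In both cases, Markov's inequality and $\rho=\lambda^{-1/4}$ show that $f$ is constant on $B_k$ except with probability $C\lambda^{-1/4}+o(1)$. ∎

### C.4 Proof of Proposition 1

A hidden neuron receives a constant current $z$. It fires at least once by time $T$ exactly when
$$z\ge z_T:=\frac{\theta(1-\beta)}{1-\beta^T}\in[\theta(1-\beta),\theta].$$
Suppose $z\ge z_T+1/n$. The potential then stays nonnegative, since after a spike it is at least $\beta\theta+z-\theta\ge0$. If the neuron were silent for $m$ consecutive steps, its potential at the last of them would be at least
$$z\,\frac{1-\beta^{m-1}}{1-\beta}\ge(\theta+1/n)(1-\beta^{m-1}).$$
For $m=\lceil C\log n\rceil$ this is at least $\theta$, a contradiction. The neuron therefore fires at least $\max(1,\lfloor T/m\rfloor)\ge T/(2m)$ times.

Let $k=\lfloor\lambda(n\log^2n)^{1/3}\rfloor$, and let $\mathcal C$ be as in Appendix C.3. For distinct $y,y'\in\mathcal C$, let $z,z'$ be the currents of one hidden neuron. The Gaussians $z+z'$ and $z'-z$ are independent, with variances of order $1$ and $k/n$. With probability at least $c\sqrt{k/n}$,
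$$z'-z\ge4\sqrt{k/n}\qquad\text{and}\qquad\big|\tfrac12(z+z')-z_T\big|\le\sqrt{k/n}.$$
These inequalities imply $z<z_T$ and $z'\ge z_T+1/n$.

Since $k\log n=o(\sqrt{nk})$, Chernoff's bound and a union bound show that, with overwhelming probability, all distinct $y,y'\in\mathcal C$ satisfy
$$T^{-2}\|\bar S_{1,T}(y)-\bar S_{1,T}(y')\|_n^2\ge\frac{c\sqrt{k/n}}{\log^2n}.$$
By (G4), $\mathbb E\max_{\mathcal C}(G_j-G_i)\ge c\lambda^{3/4}$ for $i\ne j$. As in Appendix C.3, (G2) gives $\mathbb P(R>k)\le Ce^{-c\lambda^{3/2}}+o(1)$, uniformly in $T$. ∎
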